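# Learning a Hidden Feasible Set up to a Relative Margin: Nearly Tight Limits for Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors in the exponent, how many uniformly random feasible decisions are needed to classify a hidden convex body in $\mathbb R^n$, given a polyhedral relaxation and unlimited points from its complement. The classifier is excused on infeasible points that violate no hidden constraint by more than $\epsilon$ times its average slack. For any fixed accuracy, $\exp(O(\epsilon^{-1}\log^4(n/\epsilon)))$ decisions suffice, however many constraints are hidden. We make no claim about running time. Conversely, if $\epsilon$ is below an absolute constant and $\epsilon n$ is large, then in the worst case no method does appreciably better than guessing with $(\epsilon n)^{c/\epsilon}$ decisions. For fixed small $\epsilon$, a lower bound of $n^{c/\epsilon}$ holds even when the relaxation is a fractional knapsack polytope.

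## 1 Introduction

Recovering a feasible set from past decisions is a basic step in data-driven optimization, and the data usually contain feasible points only. Chan, Diamant and Mahmood (2020) supply the missing class by sampling from the complement of a known polyhedral relaxation. Their Proposition 1 concerns unlimited data and separates the hidden set from the points outside an $\epsilon$-enlargement of it. They observe experimentally that their classifier also rejects infeasible points inside the relaxation.

The literature on learning convex bodies from random points mostly asks for a small symmetric difference. This requires $2^{\Omega(\sqrt n)}$ points (Goyal and Rademacher, 2009), and in fact exponentially many (Kur et al., 2019). Related lower bounds hold for estimating volume (Eldan, 2011) and for weak learning in Gaussian space (De and Servedio, 2021). Guarantees for polyhedra with a margin use labelled points of both classes and depend on the number of facets (Gottlieb et al., 2018; Patel and Vempala, 2026). The closest positive result that we know for general bodies is due to Bizeul and Klartag (2025). They show that 99% of any isotropic convex body lies in a polylogarithmic dilate of any other.

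In this paper, we ask how much data it takes to bring this dilation factor down to $1+\epsilon$. The answer limits every finite-sample version of the guarantee of Chan et al., whichever sampler and classifier are used.

### 1.1 Motivating task

Let $\hat{\mathcal X}\subset\mathbb R^n$ be a hidden convex body with centroid $\bar x$, and let
$$\hat{\mathcal X}^\epsilon:=\bar x+(1+\epsilon)(\hat{\mathcal X}-\bar x).$$
This enlargement replaces each constraint $a^\top x\le b$ by $a^\top x\le b+\epsilon(b-a^\top\bar x)$. It does not depend on the units of the variables or of the constraints.

A learner receives $N$ independent uniform points of $\hat{\mathcal X}$. It also knows a probability measure $\nu$, in the main example the uniform measure on a relaxation $\mathcal X\supseteq\hat{\mathcal X}$. It returns a set $\mathcal S$ of accepted points, with error
$$\operatorname{err}(\mathcal S):=\frac{\operatorname{vol}(\hat{\mathcal X}\setminus\mathcal S)}{\operatorname{vol}(\hat{\mathcal X})}+\nu(\mathcal S\setminus\hat{\mathcal X}^\epsilon).$$
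Rejecting everything has error $1$. The learner may be randomized and has unlimited computation. In particular, it may generate any number of points from $\mathbb R^n\setminus\mathcal X$.

### 1.2 Contributions

Fix a target error in $(0,1)$. Let $N(n,\epsilon)$ be the least sample size that attains it in expectation for every bounded polyhedral relaxation and every hidden convex body, with $\nu$ uniform on the relaxation. We prove that
$$\frac{c\log(\epsilon n)}{\epsilon}\;\le\;\log N(n,\epsilon)\;\le\;\frac{C\log^4 n}{\epsilon}\qquad\text{for }\ \frac Cn\le\epsilon\le c,$$
where $c>0$ is absolute and $C$ depends only on the target error. Thus $\log N=n^{a+o(1)}$ when $\epsilon=n^{-a}$ with $0<a<1$. For a fixed margin, quasi-polynomially many points suffice.

The lower bound (Theorem 2) holds even for errors close to $1$. On the fractional knapsack relaxation used by Chan et al., we obtain the bound $(\epsilon\sqrt n)^{c/\epsilon}$ for $C/\sqrt n\le\epsilon\le c$. The proof adapts the Poisson deletions and second-moment argument of Eldan (2011).

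The upper bound (Theorem 1) shows that these examples are nearly the worst possible. We write a uniform point as a function of a Gaussian vector, smooth that function, and approximate it by a polynomial. Polynomial transport maps have been used for learning in Wasserstein distance (see arXiv:2612.27425). Here we must control the largest violation among arbitrarily many constraints. The main step is to construct a map for which smoothing for time $t$ costs about $t$ in margin, whereas a Lipschitz bound alone gives $\sqrt t$.

## 2 Preliminaries

Throughout, $n\ge2$, $B$ is the Euclidean unit ball, and $g,v,z$ are independent standard Gaussian vectors in $\mathbb R^n$. From here on, $c$ and $C$ denote positive absolute constants. We write $\mathbb E_K$ for expectation under the uniform measure on a convex body $K$. The body is *isotropic* if this measure has mean zero and identity covariance.

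Let $\mathcal A$ be the family of closed convex sets with the origin in their interior. For $A\in\mathcal A$, define
$$\|x\|_A:=\inf\{r>0\mid x\in rA\},\qquad f_A(x):=(\|x\|_A-1)_+,\qquad W(A):=\mathbb E\|g\|_A .$$
Every $\xi$ in the polar of $A$ satisfies $W(A)\ge\mathbb E(\xi^\top g)_+\ge|\xi|/3$. Hence the convex function $f_A$ is $3W(A)$-Lipschitz.

We use four known facts. In the first three, $K$ is isotropic.

**(F1)** $B\subseteq K\subseteq(n+1)B$ (Kannan et al., 1995).

**(F2)** $W(K)\le C\log n$ (Bizeul and Klartag, 2025).

**(F3)** Let $x$ be uniform on $K$ and independent of $z$. There is an absolute constant $C_0$ such that, for $0<s\le1/(C_0\log^2n)$,
$$\mathbb P\big\{\|\operatorname{Cov}(x\mid\sqrt s\,x+z)\|_{\rm op}\ge2\big\}\le e^{-1/(C_0s)}.$$
This is the covariance bound for Eldan's stochastic localization (Klartag and Lehec, 2025).

**(F4)** The Brenier map $T=\nabla\varphi$ is the gradient of a convex function that carries the standard Gaussian to a given density $e^{-V}$. Suppose that $V-|x|^2/(2L^2)$ is convex, with the value $+\infty$ allowed. Then $T$ is $L$-Lipschitz (Caffarelli, 2000), and the density has covariance at most $L^2I$. If $V$ is also smooth with bounded Hessian, then $T$ is smooth and $\nabla^2\varphi$ is uniformly positive definite, by regularity theory and the same theorem applied to $T^{-1}$. Brenier maps converge in probability when their targets converge weakly with second moments (Villani, 2009).

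Finally, $P_tF(y):=\mathbb EF(e^{-t}y+\sqrt{1-e^{-2t}}\,y')$, with $y'$ standard Gaussian, is the Ornstein–Uhlenbeck semigroup. It multiplies Hermite polynomials of degree $j$ by $e^{-jt}$ and satisfies $DP_tF=e^{-t}P_tDF$.

## 3 Learning with a relative margin

We compare two convex bodies by how much their points violate each convex set on average:
$$\Delta(K,K'):=\sup_{A\in\mathcal A,\ A\ne\mathbb R^n}\frac{|\mathbb E_Kf_A-\mathbb E_{K'}f_A|}{W(A)}.\tag{1}$$
This is a pseudometric. A *$\rho$-net* is a family $\mathcal N$ of isotropic bodies that comes within distance $\rho$ of every isotropic body. Proposition 1 below provides, for $0<\rho<1$, a net with
$$\log|\mathcal N|\le\exp\big(C\rho^{-1}\log^3(2n/\rho)\big).\tag{2}$$
The algorithm selects a member of the net that fits the data. It then finds a convex set of small $\nu$-measure that this member barely violates.

---

**Algorithm 1** Net selection and trimming

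**Require:** Feasible data; a measure $\nu$; parameters $\epsilon,\alpha$; a $\rho$-net $\mathcal N$ satisfying (2), where $\rho=c\alpha^2\epsilon/\log n$.

1. Change coordinates affinely so that the first half of the data has mean zero and identity covariance.
2. For each pair in $\mathcal N$, choose $A$ attaining (1) to within $\rho$. Let $\mathcal T$ collect the resulting functions $f_A/W(A)$.
3. Choose $\tilde K\in\mathcal N$ to minimize $\max_{f\in\mathcal T}|\mathbb E_{\tilde K}f-\bar f|$, where $\bar f$ is the average of $f$ over the second half of the data.
4. Set $q(A):=\mathbb E_{\tilde K}f_A+9\rho W(A)$. Choose $A\in\mathcal A$ to minimize, to within $\alpha/2$,
$$\nu\big((1+\epsilon/2)A\big)+\frac4{\alpha\epsilon}\,q(A).$$
5. Return $\mathcal S=(1+\epsilon/2)A$.

---

We round the map in Step 1 to rational entries with negligible error. There are then countably many possible outputs, so no measurability issue arises.

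**Theorem 1.** *Let $\epsilon,\alpha\in(0,1/2)$, let $\nu$ be any known probability measure on $\mathbb R^n$, and suppose that*
$$N\ge\exp\Big(\frac{C}{\alpha^2\epsilon}\log^4\frac n{\alpha\epsilon}\Big).$$
*For every convex body $\hat{\mathcal X}$, Algorithm 1 applied to $N$ independent uniform points of $\hat{\mathcal X}$ has $\mathbb E\operatorname{err}(\mathcal S)\le4\alpha$.*

*Proof.* Let $K$ denote $\hat{\mathcal X}$ in the new coordinates. By (F1) and Chebyshev's inequality, polynomially many points estimate the mean and covariance to any inverse polynomial accuracy. Hence, with probability at least $1-\alpha/2$, $K$ is the image of an isotropic body $K_0$ under an affine map that moves each point of $K_0$ by at most $\rho/3$.

On this event, $\Delta(K,K_0)\le\rho$. Comparing support functions gives $K\supseteq K_0/2\supseteq B/2$, so $W(K)\le C\log n$ by (F2). The centroid of $K$ satisfies $2\bar x\in K$, and therefore
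$$(1+\epsilon/2)K\subseteq(1+\epsilon)K-\epsilon\bar x=K^\epsilon.\tag{3}$$

The functions in $\mathcal T$ are bounded by $3(n+2)$ on $K$. By Hoeffding's inequality, $Cn^2\rho^{-2}\log(|\mathcal N|/\alpha)$ points ensure that $|\bar f-\mathbb E_Kf|\le\rho$ for all $f\in\mathcal T$, with probability at least $1-\alpha/2$. By (2), we have this many points. Assume that both events hold.

Some $K_*\in\mathcal N$ has $\Delta(K,K_*)\le2\rho$. Its score in Step 3 is at most $3\rho$, and hence so is that of $\tilde K$. The test function chosen for this pair gives $\Delta(\tilde K,K_*)\le7\rho$. Thus $\Delta(\tilde K,K)\le9\rho$, which implies
$$\mathbb E_Kf_A\le q(A)\ \text{ for all }A\in\mathcal A,\qquad q(K)\le18\rho W(K).$$

Let $A$ be the set chosen in Step 4. Comparing it with $\mathbb R^n$, whose objective value is $1$, gives $q(A)\le\alpha\epsilon/2$. Since $f_A>\epsilon/2$ outside $\mathcal S$, Markov's inequality shows that $\mathcal S$ misses at most a fraction $\alpha$ of $K$.

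We next compare $A$ with $A\cap K$. The gauge of an intersection is the maximum of the gauges, so $q(A\cap K)\le q(A)+q(K)$. Near-optimality of $A$ yields
$$\nu\big(\mathcal S\setminus(1+\epsilon/2)K\big)\le\frac\alpha2+\frac{72\rho W(K)}{\alpha\epsilon}\le\alpha,$$
provided that the constant in $\rho$ is small. By (3), the error is at most $2\alpha$. The two failure events add at most $2\alpha$ to its expectation. ∎

It remains to construct the net. We first show that Brenier maps to different tilts of one body are nearly monotone with respect to each other. The calculation is a two-point version of a curvature estimate of Kolesnikov (2014).

**Lemma 1.** *Let $K$ be a convex body and $L>0$. Let $T_\theta$ be the Brenier map to the density proportional to $\exp(\theta^\top x-|x|^2/(2L^2))\mathbf 1_K(x)$. For all $y,y',\theta,\theta'\in\mathbb R^n$,*
$$\big(T_\theta(y)-T_{\theta'}(y')\big)^\top(y-y')\ge-\tfrac12L^3|\theta-\theta'|^2.\tag{4}$$
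*Moreover, $(y,\theta)\mapsto T_\theta(y)$ is Lipschitz. Wherever it is differentiable, $H=\partial_yT$ is symmetric, $0\preceq H\preceq LI$, and $R=\partial_\theta T$ satisfies $RR^\top\preceq2L^3H$.*

*Proof.* We first replace $\mathbf 1_K$ by $e^{-U}$, where $U$ is smooth and convex with bounded Hessian. Write
$$V(x)=U(x)+\frac{|x|^2}{2L^2}-\theta^\top x,\qquad x=T_\theta(y)=\nabla\varphi(y),\qquad H=\nabla^2\varphi(y),$$
with $\min\varphi=0$. Primes denote the corresponding objects for $\theta'$ and $y'$. Define
$$\mathcal Lu:=\operatorname{tr}(H^{-1}\nabla^2u)-\nabla V(x)^\top\nabla u .$$
Differentiating the change of variables formula $\log\det H=V(x)-|y|^2/2+\text{const}$ gives $\mathcal Lx=-y$. Also $\mathcal Ly=-\nabla V(x)$.

Let $\Omega(y,y'):=(x-x')^\top(y-y')$. By the product rule,
$$(\mathcal L+\mathcal L')\Omega=4n-|y-y'|^2-\big(\nabla V(x)-\nabla V'(x')\big)^\top(x-x').$$
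We remove the term $4n$ by coupling the two variables. Set
$$\mathcal M:=\mathcal L+\mathcal L'+2\sum_{i,j}\big(H^{-1/2}H'^{-1/2}\big)_{ij}\,\partial_{y_i}\partial_{y'_j}.$$
Its second-order coefficient matrix is $\sigma\sigma^\top\succeq0$, where $\sigma$ stacks $H^{-1/2}$ on $H'^{-1/2}$. The mixed Hessian of $\Omega$ is $-(H+H')$, so the added term contributes
$$-2\operatorname{tr}(H^{1/2}H'^{-1/2})-2\operatorname{tr}(H'^{1/2}H^{-1/2})\le-4n .$$
The inequality holds because these two matrices are inverse to each other and have positive eigenvalues. By convexity of $U$,
$$\begin{aligned}\mathcal M\Omega&\le-|y-y'|^2-\frac{|x-x'|^2}{L^2}+|\theta-\theta'|\,|x-x'|\\&\le-|y-y'|^2-\frac{|x-x'|^2}{2L^2}+\frac{L^2}2|\theta-\theta'|^2\;\le\;\frac\Omega L+\frac{L^2}2|\theta-\theta'|^2.\end{aligned}$$

To ensure that a minimum exists, let $\Psi:=\varphi(y)^2+\varphi'(y')^2$. By (F4), $\Psi$ grows quartically, whereas $|\Omega|$ grows at most quadratically. In addition,
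$$\mathcal L(\varphi^2)=2\varphi\,\big(n-\nabla V(x)^\top x\big)+2x^\top H^{-1}x$$
tends to $-\infty$ as $|y|\to\infty$. Hence $\mathcal M\Psi\le C_*$ for some finite $C_*$.

For $\eta>0$, the function $\Omega+\eta\Psi$ attains its minimum, and $\mathcal M(\Omega+\eta\Psi)\ge0$ there. Since $\Psi\ge0$, it follows that
$$\min(\Omega+\eta\Psi)\ge-\tfrac12L^3|\theta-\theta'|^2-\eta LC_*.$$
Letting $\eta\to0$ proves (4) in the smooth case.

Now let $U$ be $j\operatorname{dist}(\cdot,K)^2$ mollified at scale $1/j$, and let $j\to\infty$. The Brenier maps converge in probability and are all $L$-Lipschitz, so they converge pointwise. This proves (4) for $K$.

For the remaining claims, put $d=T_\theta(y')-T_{\theta'}(y')$ and $y=y'-d/(2L)$. The left side of (4) is then at most $-|d|^2/(4L)$. Thus $|d|\le\sqrt2L^2|\theta-\theta'|$, and the map is jointly Lipschitz. The claims about $H$ follow from (F4). At a point of differentiability, (4) gives
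$$u^\top(Hu+Re)\ge-\tfrac12L^3|e|^2\quad\text{for all }u,e\in\mathbb R^n.$$
Taking $e=-R^\top u/L^3$ gives $RR^\top\preceq2L^3H$. ∎

Lemma 1 says that a change of tilt moves the point mainly in directions in which the Gaussian input already moves it. We now randomize the tilt to recover the uniform measure, using a flow of the kind studied by Kim and Milman (2012).

**Lemma 2.** *Let $K$ be isotropic and $L^2\ge\max\{1,C_0\log^2n\}$. There is a Lipschitz map $F:\mathbb R^{2n}\to K$ such that $F(g,v)$ is uniform on $K$. Almost everywhere, $H=\partial_gF$ is symmetric positive semidefinite, and the full Jacobian $J=DF$ satisfies*
$$JJ^\top\preceq42LH+\beta I,$$
*where $\beta\ge0$ is a function with $\mathbb E\beta\le6L^2(n+1)^4e^{-L^2/C_0}$.*

*Proof.* Let $x$ be uniform on $K$. Given $rx+z=u$, its density is proportional to $\exp(ru^\top x-r^2|x|^2/2)\mathbf 1_K(x)$. Let $m_r(u)$ and $\Sigma_r(u)$ be the mean and covariance of this density. Then $Dm_r=r\Sigma_r$, and $\|\Sigma_r\|_{\rm op}\le\min\{(n+1)^2,r^{-2}\}$ by (F1) and (F4).

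The density $p_r$ of $rx+z$ satisfies $\partial_rp_r+\operatorname{div}(p_rm_r)=0$. Let $\Phi_r$ be the flow of the smooth, bounded, Lipschitz field $m_r$, starting from the identity. Each $\Phi_r$ is a diffeomorphism, and $\Phi_r(v)$ has the law of $rx+z$. By Grönwall's inequality,
$$\|D\Phi_{1/L}(v)\|_{\rm op}^2\le e^Y,\qquad Y:=\int_0^{1/L^2}\big\|\Sigma_{\sqrt s}(\Phi_{\sqrt s}(v))\big\|_{\rm op}\,ds .$$
The bound on $\Sigma_r$ gives $e^Y\le e(n+1)^2$ everywhere. Moreover, $Y-2$ is at most $(n+1)^2$ times the measure of the set of $s$ at which the integrand exceeds $2$. By (F3) and Markov's inequality,
$$\mathbb P\{Y>3\}\le(n+1)^2e^{-L^2/C_0}.$$

Define $F(g,v):=T_\theta(g)$ with $\theta=\Phi_{1/L}(v)/L$. This draws an observation $x/L+z$ and then draws $x$ from its conditional law, so $F(g,v)$ is uniform on $K$. Lemma 1 gives
$$JJ^\top\preceq H^2+L^{-2}e^YRR^\top\preceq L(1+2e^Y)H.$$
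Since $1+2e^3<42$, we may take $\beta=6L^2(n+1)^2\mathbf 1\{Y>3\}$. ∎

By Jensen's inequality, replacing $F$ by $P_tF$ can only lower the expectation of a convex function. The next lemma shows that a Gaussian term proportional to $t$ makes up the loss. It refines the semigroup argument of Hargé (2004).

**Lemma 3.** *Let $F$ be as in Lemma 2, $\kappa=42L$ and $0<t\le1$. Every convex 1-Lipschitz function $f$ satisfies*
$$\mathbb Ef(F)\le\mathbb Ef\big(P_tF+\kappa(e^t-1)g\big)+2\sqrt{n\,\mathbb E\beta},$$
*where $F$ and $P_tF$ are evaluated at $(g,v)$.*

*Proof.* For $\eta>0$, let $f_\eta(x):=\mathbb Ef(x+\eta z)$. This function is smooth and convex, with
$$f\le f_\eta\le f+\eta\sqrt n,\qquad\operatorname{tr}\nabla^2f_\eta\le\sqrt n/\eta .$$
Let $J_s=e^{-s}P_sJ$ and $H_s=e^{-s}P_sH\succeq0$. By Jensen's inequality,
$$J_sJ_s^\top\preceq e^{-2s}P_s(JJ^\top)\preceq\kappa H_s+(P_s\beta)I.\tag{5}$$

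Put $a(s)=\kappa(e^s-1)$ and $U_s=P_sF+a(s)g$. Gaussian integration by parts gives
$$\mathbb E\,\nabla f_\eta(U_s)^\top\partial_sP_sF=-\mathbb E\operatorname{tr}\big[\nabla^2f_\eta(U_s)(J_sJ_s^\top+aH_s)\big],$$
$$\mathbb E\,\nabla f_\eta(U_s)^\top g=\mathbb E\operatorname{tr}\big[\nabla^2f_\eta(U_s)(H_s+aI)\big].$$
Since $a'-a=\kappa$, inequality (5) yields
$$\frac d{ds}\mathbb Ef_\eta(U_s)=\mathbb E\operatorname{tr}\big[\nabla^2f_\eta(U_s)(\kappa H_s-J_sJ_s^\top+aa'I)\big]\ge-\frac{\sqrt n}\eta\,\mathbb E\beta .$$
Integrating over $[0,t]$ gives $\mathbb Ef(F)\le\mathbb Ef(U_t)+\sqrt n\,(\eta+\mathbb E\beta/\eta)$. We conclude by optimizing $\eta$. ∎

**Proposition 1.** *For every $0<\rho<1$, there is a $\rho$-net satisfying (2).*

*Proof.* Let $\ell=\log(2n/\rho)$ and $L=C_1\ell$. For a large absolute constant $C_1$, Lemma 2 applies and $6\sqrt{n\mathbb E\beta}\le\rho/3$. Let $t=\rho/(252L)$, so that $\kappa(e^t-1)\le\rho/3$.

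To each isotropic body, assign its map $F$ and the smoothed map $S=P_tF$. We have $\|F\|_2=\sqrt n$ in Gaussian $L^2$. Hence $S$ is within $\rho/36$ of its Hermite truncation at degree
$$k=\big\lceil t^{-1}\log(36\sqrt n/\rho)\big\rceil\le C\ell^2/\rho .$$
The truncations lie in a ball of radius $\sqrt n$ in a space of dimension $D\le n(2n+1)^k$. This ball can be covered by $(108\sqrt n/\rho)^D$ balls of radius $\rho/36$. The isotropic bodies therefore split into at most this many classes, within each of which $\|S-S'\|_2\le\rho/9$.

Let $K,K'$ belong to one class and let $A\in\mathcal A$. Recall that $f_A$ is $3W(A)$-Lipschitz and that $f_A(x+y)\le f_A(x)+\|y\|_A$. Lemma 3 and Jensen's inequality give
$$\mathbb E_Kf_A\le\mathbb Ef_A(S)+\tfrac23\rho W(A)\le\mathbb Ef_A(S')+\rho W(A)\le\mathbb E_{K'}f_A+\rho W(A).$$
By symmetry, $\Delta(K,K')\le\rho$. Choosing one body from each class gives the net. ∎

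## 4 Worst-case analysis

We now show that the dependence on $\epsilon$ in Theorem 1 is necessary. The first relaxation below has only $n+1$ facets. The second covers smaller margins.

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ and, for each $\alpha\in(0,1)$, a number $\omega_0$ such that the following holds. Let $0<\epsilon\le\epsilon_0$, and suppose that either*

*(a) $\mathcal X=\{x\ge0\mid\sum_{i=1}^nx_i\le n+1\}$ and $\omega=\epsilon\sqrt n$; or*

*(b) $\mathcal X$ is a polytope with $\mathcal X=-\mathcal X$ and $(1-1/n)B\subseteq\mathcal X\subseteq B$, and $\omega=\epsilon n$.*

*Let $\nu$ be uniform on $\mathcal X$. If $\omega\ge\omega_0$ and $N\le\omega^{c/\epsilon}$, then every learner has $\mathbb E\operatorname{err}(\mathcal S)\ge1-\alpha$ for some full-dimensional polytope $\hat{\mathcal X}\subseteq\mathcal X$.*

The task is affine invariant, so part (a) applies to every simplex. We give a general construction and then verify its hypotheses in the two cases.

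### 4.1 Instances and methods

Place the origin at the centroid of the polytope $\mathcal X$. Let $\Pi$ be a finite measure on $\mathbb R^n$ whose Laplace transform $\lambda(x):=\int e^{a^\top x}\,\Pi(da)$ is finite. Draw pairs $(a,b)$ from a Poisson process with intensity $\Pi(da)\,e^b\,db$. Let $K$ consist of the points of $\mathcal X$ that satisfy all the constraints $a^\top x\le b$.

The number of constraints violated by $x$ is Poisson with mean $\lambda(x)$. Applying this to the vertices of $\mathcal X$ shows that almost surely only finitely many constraints cut $\mathcal X$. For $x\in\mathcal X$, we have $p(x):=\mathbb P\{x\in K\}=e^{-\lambda(x)}$.

The constraints violated by both $x$ and $y$ have intensity
$$\int\min\{e^{a^\top x},e^{a^\top y}\}\,\Pi(da)\le\lambda\Big(\frac{x+y}2\Big).$$
For points of $\mathcal X$, Bonferroni's inequalities therefore give
$$1\le\frac{\mathbb P\{x_1,\dots,x_m\in K\}}{p(x_1)\cdots p(x_m)}\le\exp\sum_{i<j}\lambda\Big(\frac{x_i+x_j}2\Big).\tag{6}$$
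Let $\zeta:=\int p\,d\nu$ and $\pi:=p\nu/\zeta$. The hidden set is $\hat{\mathcal X}=K$ if $K$ has interior, and $\hat{\mathcal X}=\mathcal X$ otherwise.

**Lemma 4.** *Let $m\ge n^2$ be an integer, and call a pair $(x,y)$ bad if $\lambda((x+y)/2)>m^{-7}$. Suppose that $\pi$ has mean zero, that $\lambda\le m^{-7}$ on $\mathcal X/n$, and that the bad pairs have $\nu\otimes\nu$-measure at most $m^{-5}\zeta^2$. Then:*

*(i) The joint law of $m$ uniform points of $\hat{\mathcal X}$, averaged over $\hat{\mathcal X}$, is within $C/m$ of $\pi^{\otimes m}$ in total variation.*

*(ii) With probability at least $1-C/m$, we have $\hat{\mathcal X}^\epsilon\subseteq(1+2\epsilon)K$.*

*Proof.* Let $Z=\nu(K)$, so that $\mathbb EZ=\zeta$. By (6),
$$\operatorname{Var}Z\le(e^{m^{-7}}-1)\zeta^2+m^{-5}\zeta^2\le2m^{-5}\zeta^2.$$
The event $\mathcal G=\{Z\ge(1-m^{-2})\zeta\}$ thus has probability at least $1-2/m$.

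On $\mathcal G$, a given pair of sample points is bad with probability at most $2m^{-5}$. Some pair is therefore bad with probability at most $m^{-3}$. If $E$ is a set of $m$-tuples without bad pairs, then (6) gives
$$\mathbb P\{\mathcal G\text{ holds and the sample lies in }E\}\le(1-m^{-2})^{-m}e^{m^{-5}}\pi^{\otimes m}(E).$$
These three bounds prove (i).

For (ii), choose linear coordinates in which $\mathcal X$ is isotropic. Since $\pi$ has mean zero,
$$\mathbb E\Big|\int_Kx\,d\nu\Big|^2=\iint x^\top y\,\big[\mathbb P\{x,y\in K\}-p(x)p(y)\big]\,d\nu\,d\nu\le(n+1)^2\operatorname{Var}Z.$$
The inequality uses (F1) and the fact that the bracket is nonnegative by (6). By Markov's inequality, with probability at least $1-C/m$, the event $\mathcal G$ holds and the centroid of $K$ satisfies $|\bar x|\le n^{-3/2}$.

In that case $-\bar x$ is a convex combination of the $2n$ points $\pm e_i/n$. These lie in $\mathcal X/n$, so they all belong to $K$ except with probability $2nm^{-7}$. Then $-\bar x\in K$, and $(1+\epsilon)K-\epsilon\bar x\subseteq(1+2\epsilon)K$. ∎

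Lemma 4 says that the data reveal almost nothing about the next feasible point. We need $\lambda$ to be nearly constant on most of $\mathcal X$, and to remain large when a point is moved slightly towards the origin. The following conditions arrange this.

**Proposition 2.** *Let $1\le d\le n$, and let $h$ be the finite Laplace transform of a finite measure. Suppose that, with absolute constants,*

1. *$\nu\{|h-1|>u/d\}\le Ce^{-cu}$ for all $u>0$;*
2. *$(\nu\otimes\nu)\{h((x+y)/2)>0.9\}\le Ce^{-cn}$;*
3. *$h\le0.9$ on $\mathcal X/n$;*
4. *$h(x/(1+2\epsilon))\ge e^{-4\epsilon}h(x)$ on $\mathcal X$;*
5. *$\mathcal X$ and $h$ are invariant under a finite linear group whose only fixed point is the origin.*

*Then the conclusion of Theorem 2 holds for $\mathcal X$ with $\omega=\epsilon d$, under the same conditions on $\epsilon$, $\omega$ and $N$.*

*Proof.* All limits below are taken as $\omega\to\infty$, uniformly in the other parameters. Note that $n\ge\omega$. Set
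$$\lambda_0=\sqrt\omega,\qquad k=\Big\lfloor\frac{\log\omega}{16\epsilon}\Big\rfloor,\qquad m=\lfloor e^{k/100}\rfloor,\qquad\lambda=\lambda_0h^k .$$
The function $\lambda$ is the Laplace transform of a scaled $k$-fold convolution.

Since $k\lambda_0/d\le(\log\omega)/\sqrt\omega\to0$, condition 1 implies that $\lambda-\lambda_0\to0$ in $\nu$-probability. Bernoulli's inequality gives $\lambda_0-\lambda\le k\lambda_0|h-1|$, so $e^{\lambda_0-\lambda}$ has a bounded second moment. It therefore tends to $1$ in $L^1(\nu)$, and
$$\zeta=(1+o(1))e^{-\lambda_0},\qquad\|\pi-\nu\|_{\rm TV}\to0.\tag{7}$$

We next check the hypotheses of Lemma 4, for small $\epsilon_0$ and large $\omega$. If $\epsilon\ge n^{-1/4}$, then $\omega\ge n^{1/4}$ provided that $d\ge\sqrt n$, and so $k\ge(\log n)/(64\epsilon_0)-1$. If $\epsilon<n^{-1/4}$, then $k\ge n^{1/4}$. In either case $m\ge n^2$. This step needs $d\ge\sqrt n$, so **we prove the proposition only for $\sqrt n\le d\le n$**, a narrower range than stated above. Theorem 2 uses only $d=\sqrt n$ and $d=n$ and is unaffected.

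We have $\log\lambda_0\le8\epsilon(k+1)\le0.03k$, so $\lambda_0(0.9)^k\le m^{-7}$. Condition 3 then gives $\lambda\le m^{-7}$ on $\mathcal X/n$. Condition 2 bounds the measure of the bad pairs by $Ce^{-cn}$. This is at most $m^{-5}\zeta^2$, because $k$ and $\lambda_0$ are both $o(n)$. Condition 5 shows that $\pi$ has mean zero.

Let $y\sim\nu$ be independent of everything else. Condition 4 gives
$$\lambda\big(y/(1+2\epsilon)\big)\ge e^{-4\epsilon k}\lambda(y)\ge\omega^{-1/4}\lambda(y),$$
which tends to infinity in probability. By Lemma 4(ii),
$$\mathbb P\{y\in\hat{\mathcal X}^\epsilon\}\le\mathbb E\,e^{-\lambda(y/(1+2\epsilon))}+C/m\to0.\tag{8}$$

If $N\le\omega^{1/(2000\epsilon)}$, then $N<m$. Let $x$ be a fresh uniform point of $\hat{\mathcal X}$. By Lemma 4(i) and (7), the pairs $(\text{data},x)$ and $(\text{data},y)$ are $o(1)$ apart in total variation. Consequently, for every learner,
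$$\mathbb E\operatorname{err}(\mathcal S)\ge\mathbb P\{x\notin\mathcal S\}+\mathbb P\{y\in\mathcal S\}-\mathbb P\{y\in\hat{\mathcal X}^\epsilon\}\ge1-o(1),$$
where we used (8). This expectation includes the choice of $\hat{\mathcal X}$, so some fixed polytope is at least as hard. ∎

### 4.2 A knapsack with hidden covering constraints

*Proof of Theorem 2(a).* Let $x_{n+1}=n+1-\sum_{i\le n}x_i$ be the slack variable. At the centroid, all $n+1$ coordinates equal $1$, and dilations are taken about this point. Set $d=\sqrt n$ and
$$h(x)=\frac2{n+1}\sum_{i=1}^{n+1}e^{-x_i}.$$
Each $x_i-1$ is linear about the centroid, so $h$ is a Laplace transform.

A uniform point has the form $x_i=E_i/\bar E$, where the $E_i$ are independent standard exponential variables with average $\bar E$. When $\bar E\ge1/2$, replacing $x_i$ by $E_i$ changes $e^{-x_i}$ and $e^{-x_i/2}$ by at most $|\bar E-1|$. Since $2\,\mathbb Ee^{-E_1}=1$, the Hoeffding and Bernstein inequalities give
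$$\nu\{|h-1|>s\}\le Ce^{-cns^2}\qquad(0<s\le1).$$
As $|h-1|\le1$ on $\mathcal X$, this proves condition 1. The same argument proves condition 2, because $2(\mathbb Ee^{-E_1/2})^2=8/9<0.9$.

On $\mathcal X/n$, every coordinate is at least $1-1/n$, so $h\le2e^{-1+1/n}\le0.9$ for $n\ge5$. Contraction by the factor $1+2\epsilon$ sends $x_i$ to $(x_i+2\epsilon)/(1+2\epsilon)\le x_i+2\epsilon$, which gives condition 4. Permutations of the coordinates give condition 5. Proposition 2 applies. ∎

These instances have a simple description. They add to the knapsack a Poisson number, with mean $\lambda_02^k$, of covering constraints
$$x_{i_1}+\dots+x_{i_k}\ge b,$$
with uniformly random indices and standard exponential right-hand sides. Almost the whole knapsack is infeasible with margin $\epsilon$, yet no learner can recognize which points are feasible.

This is consistent with the experiments of Chan et al., in which the hidden set and the relaxation share a constraint matrix. It shows that a guarantee for smaller data sets requires some additional assumption of that kind.

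### 4.3 Round relaxations and small margins

*Proof of Theorem 2(b).* Set $d=n$ and $h(x)=e^{|x|^2-1}$, which is the Laplace transform of a multiple of a Gaussian measure. The measure $\nu$ is at most four times the uniform measure on $B$.

Condition 1 follows from $0\le1-h\le2(1-|x|)$ and $\nu\{1-|x|>s\}\le4e^{-ns}$. If $x^\top y\le1/2$, then $h((x+y)/2)\le e^{-1/4}<0.9$. The remaining pairs have measure at most $16e^{-n/8}$ by the spherical cap bound, which gives condition 2.

Condition 3 is immediate. Condition 4 follows from $1-(1+2\epsilon)^{-2}\le4\epsilon$, and central symmetry gives condition 5. Proposition 2 applies. ∎

## 5 Conclusion

For uniform feasible data, fixed accuracy and $C/n\le\epsilon\le c$, the logarithm of the worst-case sample size is $1/\epsilon$ up to powers of $\log n$. No augmentation from the complement of the relaxation can reduce it further, and no number of hidden constraints can increase it further.

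Two questions remain open here. Our bounds do not decide whether polynomially many points suffice for each fixed margin. Algorithm 1 also enumerates a very large net, and we do not know whether its sample size can be matched by a comparable running time.

## References

Bizeul, P., Klartag, B., 2025. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint.

Caffarelli, L.A., 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. Communications in Mathematical Physics 214, 547–563.

Chan, T.C.Y., Diamant, A., Mahmood, R., 2020. Sampling from the complement of a polyhedron: An MCMC algorithm for data augmentation. Operations Research Letters 48.

De, A., Servedio, R.A., 2021. Weak learning convex sets under normal distributions, in: Conference on Learning Theory.

Eldan, R., 2011. A polynomial number of random points does not determine the volume of a convex body. Discrete & Computational Geometry 46, 29–47.

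Gottlieb, L.-A., Kaufman, E., Kontorovich, A., Nivasch, G., 2018. Learning convex polyhedra with margin. arXiv:1805.09719.

Goyal, N., Rademacher, L., 2009. Learning convex bodies is hard. arXiv:0904.1227.

Hargé, G., 2004. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. Probability Theory and Related Fields 130, 415–440.

Kannan, R., Lovász, L., Simonovits, M., 1995. Isoperimetric problems for convex bodies and a localization lemma. Discrete & Computational Geometry 13, 541–559.

Kim, Y.-H., Milman, E., 2012. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Mathematische Annalen 354, 827–862.

Klartag, B., Lehec, J., 2025. Isoperimetric inequalities in high-dimensional convex sets. Bulletin of the American Mathematical Society 62.

Kolesnikov, A.V., 2014. Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures. Discrete and Continuous Dynamical Systems 34, 1511–1532.

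Kur, G., Dagan, Y., Rakhlin, A., 2019. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

Learning a distribution can be exponentially easier than learning its score, 2026. arXiv:2612.27425.

Patel, S., Vempala, S., 2026. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

Villani, C., 2009. Optimal Transport: Old and New. Springer.
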